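\documentclass[paper=a4,english,DIV=12]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{babel}
\addtokomafont{sectioning}{\rmfamily}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\NP{\mathsf{NP}}
\newcommand\PP{\mathsf{P}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\cF{\mathcal{F}}
\newcommand\Count{\textsc{Count}}
\newcommand\Max{\textsc{Max}}

\title{A PTAS for Scheduling with Assignment Restrictions,
Given a Tree of Bounded Straddle Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makespan scheduling with assignment restrictions is known to have a
polynomial-time approximation scheme in two incomparable cases: bounded
rankwidth, which includes tree-hierarchical restrictions, and inclusion-free
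intervals. We define the straddle width of a tree whose leaves are the
machines, and give a PTAS for instances supplied with a tree of bounded
width. This covers both cases, and it still does so when a given sparse
pattern of further assignments is forbidden. We also show that, unless
$\PP=\NP$, no more general width of this kind yields a PTAS. Every measure
on the cuts of the tree that satisfies three simple axioms either bounds the
straddle width, or leaves the problem $\NP$-hard to approximate below
$12/11$ at some constant width.
\end{abstract}

\section{Introduction}

In scheduling with \emph{assignment restrictions}, $n$ jobs are to be
distributed over a set $M$ of $m\geq2$ machines. Job $j$ has a positive
integer length $p_j$ and must be placed on a machine from a nonempty set
$M_j\subseteq M$. We want to minimize the \emph{makespan}, the largest total
length placed on one machine, and we write $\OPT$ for its minimum.

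Lenstra, Shmoys and Tardos~\cite{LST} gave a $2$-approximation and showed
that any ratio below $3/2$ is $\NP$-hard to achieve. A polynomial-time
approximation scheme (PTAS) therefore needs some structure in the sets
$M_j$. The question is which structure suffices.

\paragraph{Related results}

Our starting point is the PTAS of Schwarz~\cite{Schwarz} for
\emph{tree-hierarchical} restrictions, where the machines form a rooted tree
and each $M_j$ is a path ending in the root. It works from the leaves
upwards and records how many jobs of each rounded length leave the current
subtree. Muratore, Schwarz and Woeginger~\cite{MSW} gave a PTAS for
\emph{nested} families, in which any two sets are disjoint or comparable.
Epstein and Levin~\cite{EL} also treat both cases. Schwarz asked where the
border to inapproximability lies. He named two test cases: intervals, and
\emph{cross-free} families, in which any two sets are disjoint, are
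comparable or cover $M$.

To our knowledge, the most general positive answers are the following two.
Jansen, Maack and Solis-Oba~\cite{JMS} give a PTAS when the bipartite
incidence graph of jobs and machines has bounded rankwidth.
Schwarz~\cite{Thesis} and Khodamoradi et al.~\cite{KKRS} give one for
\emph{inclusion-free} intervals, where no interval extends beyond another at
both ends. Neither class contains the other, see~\cite{MJ}. For arbitrary
intervals, Maack and Jansen~\cite{MJ} ruled out a PTAS unless $\PP=\NP$, and
Maack, Pukrop and Rodriguez Rasmussen~\cite{MPR} raised the lower bound to
$9/8$.

\paragraph{Contribution of this note.}

We determine how far decomposition along a tree can be taken. A
\emph{machine tree} is a tree of maximum degree three whose leaves are the
machines. Removing an edge splits $M$ into two parts, and we call the pair
$(X,Y)$ of parts a \emph{cut} of the tree. A set \emph{straddles} the cut if
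it meets both $X$ and $Y$. Jobs $j_1,\dots,j_r$ form a \emph{straddling
sequence} if
\[
  M_{j_i}\setminus(M_{j_1}\cup\dots\cup M_{j_{i-1}})
  \quad\text{straddles the cut for } i=1,\dots,r,
\]
so that every job brings in a new machine on both sides. The \emph{straddle
width} of a cut is the greatest length of such a sequence. The straddle
width of the tree is the maximum over its cuts.

\begin{theorem}\label{thm:ptas}
Given an instance, a machine tree of straddle width at most $t$, where
$t\geq1$, and $0<\epsilon\leq1/2$, a schedule of makespan at most
$(1+3\epsilon)\OPT$ can be computed deterministically in time
$|I|^{2^{O(t)}\epsilon^{-1}\log(1/\epsilon)}$, where $|I|$ is the input
size.
\end{theorem}

Tree-hierarchical, nested, cross-free and inclusion-free restrictions all
have trees of width at most $1$. Bounded width also survives exceptions to
the structure. Call a family of sets \emph{$d$-sparse} if no $d$ distinct
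members have $d$ machines in common.

\begin{corollary}\label{cor:cases}
For every fixed $d$, there is a PTAS for instances given in the form
$M_j=B_j\setminus E_j$, where the family of the $E_j$ is $d$-sparse and the
family of the $B_j$
\begin{enumerate}
\item is tree-hierarchical for a given hierarchy, or is cross-free, or
\item has an incidence graph of rankwidth at most $d$, or
\item consists of intervals in a given machine order, with no chain of $d+1$
  intervals each extending beyond the previous one at both ends.
\end{enumerate}
\end{corollary}

For example, every job in a tree hierarchy may refuse a constant number of
machines of its choice. This is not covered by~\cite{JMS} even if all $B_j$
equal $M$. When the $E_j$ are the edges of a grid, the incidence graph is
the bipartite complement of a subdivided grid, and these graphs have
unbounded rankwidth.

Our second theorem is a converse to the first. A \emph{cut measure} assigns
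a number $\mu(X,Y,\cF)\in\mathbb{N}$ to any two disjoint sets $X,Y$ of
machines and any family $\cF$ of subsets of $X\cup Y$. It is invariant under
renaming machines and exchanging the sides, and it satisfies three axioms.
\begin{itemize}
\item[(C1)] Deleting a member of $\cF$, or deleting a machine from its side
  and from all members, does not increase $\mu$.
\item[(C2)] Adding a set that does not straddle $(X,Y)$, or a machine that
  lies in no member, does not change $\mu$.
\item[(C3)] There is a function $g$ such that, on any cut, the union of two
  families of measure at most $k$ has measure at most $g(k)$.
\end{itemize}
Examples are the straddle width, the number of straddling sets, and the
least number of inclusion chains that cover the straddling sets. The
\emph{$\mu$-width} of a machine tree is the maximum of
$\mu(X,Y,\{M_1,\dots,M_n\})$ over its cuts. We say that $\mu$ \emph{bounds
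the straddle width} if there is a function $f$ such that, for every
instance, every machine tree of $\mu$-width at most $k$ has straddle width
at most $f(k)$.

\begin{theorem}\label{thm:dichotomy}
Let $\mu$ be a cut measure, and consider instances given with a machine tree
of $\mu$-width at most $k$. If $\mu$ bounds the straddle width, there is a
PTAS for every fixed $k$. Otherwise, there is a fixed $k$ for which it is
$\NP$-hard to distinguish $\OPT\leq11$ from $\OPT\geq12$.
\end{theorem}

Counting the jobs that cross a cut, as in~\cite{Schwarz,JMS}, is not enough
for Theorem~\ref{thm:ptas}. Even at constant width, these jobs can be of
unboundedly many kinds that are not interchangeable. We show instead that
Hall's condition, viewed as a matrix indexed by the decisions on the two
sides of the cut, has polynomial rank. Partial solutions can then be
discarded by Gaussian elimination, an idea we take from the rank-based
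approach of Bodlaender, Cygan, Kratsch and Nederlof~\cite{BCKN}.

\section{Rounding the instance}\label{sec:round}

The steps in this section are standard. By decreasing $\epsilon$ slightly,
we may assume that $1/\epsilon$ is an integer. We use binary search over the
integers $C$ between $\max_jp_j$ and $\sum_jp_j$. It is then enough to give
a procedure that either returns a schedule of makespan at most
$(1+3\epsilon)C$ or correctly reports that $\OPT>C$.

Job $j$ is \emph{large} if $p_j>\epsilon C$, and \emph{small} otherwise. The
length of a large job is rounded up to the next value
$\epsilon C(1+\epsilon)^i$ with integer $i$. A small job $j$ is replaced by
$\lceil p_jn/(\epsilon C)\rceil\leq n$ \emph{grains}, which are jobs of
length $\epsilon C/n$ with machine set $M_j$. The rounded instance has at
most $n^2$ jobs and $K=O(\epsilon^{-1}\log(1/\epsilon))$ different lengths.
Its family of machine sets is unchanged, and hence so is the width.

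\begin{lemma}\label{lem:round}
If $\OPT\leq C$, the rounded instance has a schedule of makespan at most
$(1+2\epsilon)C$. Any such schedule can be turned in polynomial time into a
schedule of the original instance of makespan at most $(1+3\epsilon)C$.
\end{lemma}

\begin{proof}
Large jobs grow by a factor of at most $1+\epsilon$, and all small jobs
together grow by at most $\epsilon C$. This proves the first claim. For the
second, keep the large jobs in place and split each small job among the
machines in proportion to its grains. This increases no load. By the
rounding theorem of~\cite{LST}, a fractional assignment of jobs of length at
most $\epsilon C$ can be made integral in polynomial time, respecting the
sets $M_j$ and adding at most $\epsilon C$ to each load.
\end{proof}

Until the end of Section~\ref{sec:alg}, we work with the rounded instance,
and $N$ denotes its total number of jobs and machines. A
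\emph{configuration} is a tuple in $\{0,\dots,N\}^K$ that specifies a number
of slots for each length, with total length at most $(1+2\epsilon)C$. A
\emph{plan} for $X\subseteq M$ gives a configuration to each machine in $X$.
A plan for $M$ is \emph{feasible} if every job $j$ can be given its own slot
of the right length on a machine in $M_j$. By Lemma~\ref{lem:round}, our
task is to find a feasible plan if there is one.

Consider a plan for $M$ and one of the lengths. Let $J$ be the set of jobs
of this length, and let $x(U)$ be the number of slots for them on the
machines $U\subseteq M$. Define the \emph{deficiency}
\[
  \delta(U)=|\{j\in J: M_j\subseteq U\}|-x(U).
\]
By Hall's theorem, the plan is feasible if and only if
$\max_U\delta(U)\leq0$ for each of the $K$ lengths.

\section{Compressing Hall's condition}

Fix a cut $(X,Y)$ of straddle width at most $t$. This section proves the
following lemma.

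\begin{lemma}\label{lem:rank}
There are a dimension $D\leq N^{O(4^tK)}$ and maps $a$ and $b$, from the
plans for $X$ and for $Y$ respectively to $\mathbb{F}_2^D$, such that
\[
  \langle a(\alpha),b(\beta)\rangle=1
  \iff \alpha\cup\beta\text{ is feasible}.
\]
Both maps can be evaluated in time $N^{O(4^tK)}$.
\end{lemma}

We write $[P]$ for $1$ if the statement $P$ holds and for $0$ if it does
not. Jobs and machines are ordered in some fixed way.

\paragraph{Protocols.}

We describe $a$ and $b$ by a conversation between two players who both know
the instance and the cut. Alice also knows a plan $\alpha$ for $X$, and Bob
a plan $\beta$ for $Y$. A \emph{protocol} produces a public
\emph{transcript} from $(\alpha,\beta)$. With $Q=N^4$, protocols are built
by three operations.
\begin{description}
\item[Message.] One player announces one of at most $Q$ values, computed in
  polynomial time from that player's plan. The cost is $1$.
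\item[Sequence.] A protocol $\Pi$ is run and, if its transcript is $\pi$, it
  is followed by a protocol $\Pi_\pi$. The transcripts are concatenated.
  The cost is that of $\Pi$ plus the largest cost of a $\Pi_\pi$.
\item[Search.] At most $Q$ protocols $\Pi_z$ are run, each of which accepts
  or rejects according to its transcript. It must be guaranteed that
  \emph{at most one accepts}. The transcript consists of the accepted $z$
  and the transcript of $\Pi_z$, or it is $\bot$ if all reject. The cost is
  $1$ plus the largest cost of a $\Pi_z$, if there is any.
\end{description}
Which protocol comes next, and whether a transcript is accepting, will
always be computable in polynomial time. If a message is undefined because
the preceding transcript cannot occur, it is given a default value.

A search does not pay for its rejected candidates. This is justified by the
familiar fact that unambiguous certificates bound the rank of a matrix
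(cf.~\cite{Yannakakis}), which we need in the following form.

\begin{lemma}\label{lem:terms}
For a protocol of cost $c$ there is a list of at most $(3Q)^c$ terms
$a_i(\alpha)b_i(\beta)$, with $0/1$-valued functions $a_i$ and $b_i$, each
labelled with a transcript, such that for all $\alpha$, $\beta$ and $\pi$,
\[
  [\text{the transcript is }\pi]\equiv
  \sum_{i\text{ labelled }\pi}a_i(\alpha)b_i(\beta)\pmod 2.
\]
The list can be generated, and its functions evaluated, in time $N^{O(c)}$.
\end{lemma}

\begin{proof}
We use induction on the structure of the protocol. For a message from Alice,
take for each value $\pi$ the term $[\text{Alice announces }\pi]\cdot1$, and
symmetrically for Bob.

For a sequence, multiply each term of $\Pi$ labelled $\pi$ by each term of
$\Pi_\pi$, and concatenate the labels. The sum for a label $(\pi,\pi')$ is
then a product of two sums. The first is odd exactly for the true $\pi$, and
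in that case the second is odd exactly for the true $\pi'$.

For a search, take all terms of the $\Pi_z$ with accepting labels, and add
$z$ to their labels. Since at most one $\Pi_z$ accepts, the sum of all these
terms is congruent to $[\text{some }\Pi_z\text{ accepts}]$. So we give the
label $\bot$ to a second copy of each of them and to the term $1\cdot1$.
There are at most $2Q(3Q)^{c-1}+1\leq(3Q)^c$ terms.

Each $a_i$ and $b_i$ is a product of at most $c$ tests of messages, which
gives the time bound.
\end{proof}

\paragraph{Active jobs.}

Fix one length, with job set $J$ and deficiency $\delta$. For
$L\subseteq R\subseteq M$, let $[L,R]$ denote the collection of sets $U$
with $L\subseteq U\subseteq R$. A job $j\in J$ is \emph{active} for $(L,R)$
if $M_j\subseteq R$ and $M_j\setminus L$ straddles the cut. Let $\tau(L,R)$
be the greatest length of a sequence $j_1,j_2,\dots$ in which each $j_i$ is
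active for $(L\cup M_{j_1}\cup\dots\cup M_{j_{i-1}},R)$. Such a sequence is
straddling, so $\tau(L,R)\leq t$. If $j$ is active for $(L,R)$, and
$u\in X$ and $v\in Y$ lie in $M_j\setminus L$, then
\begin{equation}\label{eq:drop}
  \tau(L\cup M_j,R)<\tau(L,R)
  \quad\text{and}\quad
  \tau(L,R\setminus\{u,v\})<\tau(L,R).
\end{equation}
Indeed, $j$ can be put in front of any sequence for $(L\cup M_j,R)$, and
behind any sequence for $(L,R\setminus\{u,v\})$. These inequalities will
bound the depth of our recursions.

We say that $j$ is \emph{inside} a set $U$ if $M_j\subseteq U$, and that it
\emph{escapes} $U$ if $M_j\setminus U$ straddles the cut. Checking the four
cases shows that
\begin{equation}\label{eq:split}
  [j\text{ is inside }U]-[j\text{ escapes }U]
  =[M_j\cap X\subseteq U]+[M_j\cap Y\subseteq U]-1.
\end{equation}
The players \emph{hold} a set $W$ if Alice can compute $W\cap X$ and Bob can
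compute $W\cap Y$, each in polynomial time from their own plan and the
transcript so far.

\begin{lemma}\label{lem:count}
If the players hold $W$ and $G\subseteq J$ is public, a protocol of cost
$O(2^t)$ determines how many jobs of $G$ are inside $W$ and how many escape
$W$.
\end{lemma}

\begin{proof}
For public $L$ and $G$, we give a protocol $\Count(L,G)$ that counts the
jobs of $G$ inside $W\cup L$. Let $G'$ consist of the jobs of $G$ that are
active for $(L,M)$. We search over $j\in G'$. For candidate $j$, both
players announce whether their part of $M_j$ lies in $W\cup L$, and then
they run $\Count(L\cup M_j,\{j'\in G':j'<j\})$. They accept if both answers
are yes and the count is zero.

If both answers are yes, then $W\cup L\cup M_j=W\cup L$. Hence $j$ is
accepted exactly if it is the first job of $G'$ inside $W\cup L$. If the
search finds $j$, then $\Count(L\cup M_j,G)$ gives the result. If it returns
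$\bot$, no job of $G'$ is inside $W\cup L$. Then Alice announces the number
of $j\in G$ with $M_j\setminus L\subseteq W\cap X$, Bob announces the number
with $\emptyset\neq M_j\setminus L\subseteq W\cap Y$, and the result is the
sum.

The cost is at most that of two recursive calls plus a constant. By
\eqref{eq:drop}, the recursion has depth at most $t$, so
$\Count(\emptyset,G)$ has cost $O(2^t)$. By \eqref{eq:split}, two more
messages give the number of escaping jobs.
\end{proof}

\paragraph{Maximizing the deficiency.}

The function $\delta$ is supermodular, that is,
$\delta(U\cup U')+\delta(U\cap U')\geq\delta(U)+\delta(U')$. Its maximizers
in $[L,R]$ are therefore closed under union. Let $W(L,R)$ be the largest
one, which contains all the others. It can be recognized from two smaller
problems.

\begin{lemma}\label{lem:local}
Let $L\subseteq L'\subseteq U\subseteq R'\subseteq R$. Then $U=W(L,R)$ if
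and only if $U=W(L',R)=W(L,R')$.
\end{lemma}

\begin{proof}
The condition is clearly necessary. Suppose that it holds, and let
$W=W(L,R)$. Since $W\cap U\in[L,R']$, we have $\delta(W\cap U)\leq\delta(U)$.
Supermodularity gives $\delta(W\cup U)\geq\delta(W)$, so $U\subseteq W$.
Hence $W$ lies in $[L',R]$ and is a maximizer there, so $W\subseteq U$.
\end{proof}

\begin{lemma}\label{lem:max}
For public $L\subseteq R$, there is a protocol $\Max(L,R)$ of cost $O(4^t)$
after which the players hold $W(L,R)$.
\end{lemma}

\begin{proof}
Write $W=W(L,R)$. Throughout the proof, active means active for $(L,R)$. We
use induction on $\tau(L,R)$. If it is zero, there are no active jobs and
the search below is empty.

\emph{First step.} We search over all tuples $(j,k,u,v)$ in which $j$ and
$k$ are active jobs, and $u\in X$ and $v\in Y$ lie in $M_k\setminus L$.
There are at most $Q$ tuples. For each one, the players run
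$\Max(L\cup M_j,R)$ and $\Max(L,R\setminus\{u,v\})$, which are available by
\eqref{eq:drop}. They then hold two sets $W'$ and $W''$, and they accept if
\begin{enumerate}
\item $W'=W''$,
\item $j$ is the first active job inside $W'$,
\item $k$ is the first active job that escapes $W'$, and
\item $u$ and $v$ are the first machines of $M_k\setminus W'$ in $X$ and in
  $Y$, respectively.
\end{enumerate}
Conditions 1 and 4 are checked by one message from each player. Job $j$ is
inside $W'$ by construction, and condition 4 implies that $k$ escapes $W'$.
So conditions 2 and 3 are checked by applying Lemma~\ref{lem:count} to the
active jobs before $j$ and to those before $k$.

If a tuple is accepted, then $W'=W$ by Lemma~\ref{lem:local}, and conditions
2--4 determine the tuple from $W$. Thus at most one tuple is accepted, and
in that case the players hold $W$ and stop. Conversely, suppose that some
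active job is inside $W$ and some active job escapes $W$. Then the tuple
that conditions 2--4 define from $W$ is accepted, again by
Lemma~\ref{lem:local}.

\emph{Second step.} Suppose that the search returns $\bot$. On $[L,R]$,
define
\begin{align*}
  \delta_0(U)&=\delta(U)-|\{j\text{ active}: j\text{ is inside }U\}|,\\
  \delta_1(U)&=\delta(U)-|\{j\text{ active}: j\text{ escapes }U\}|.
\end{align*}
Both functions are at most $\delta$. By the first step, at least one of them
equals $\delta$ at $W$.

Each $\delta_i$ is the sum of a function of $U\cap X$ known to Alice and a
function of $U\cap Y$ known to Bob. This is clear for the term $-x(U)$. A
job with $M_j\not\subseteq R$ contributes nothing. For any other inactive
job, $M_j\setminus L$ lies on one side, so its contribution depends on that
side only. An active job contributes nothing to $\delta_0$, and it
contributes the right-hand side of \eqref{eq:split} to $\delta_1$.

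Up to a constant, each player's function counts the sets of some list that
are contained in its argument and subtracts a weight for each machine. It is
thus supermodular, and its largest maximizer is found by a minimum cut
computation~\cite{Picard}. Hence the players hold the largest maximizer
$W_i$ of $\delta_i$ without any communication. With a constant number of
messages they publish the pairs $(\delta_i(W_i),|W_i|)$ for $i=0,1$. All
numbers sent are integers of absolute value at most $N^2$.

Let $i$ be such that $\delta_i(W)=\delta(W)$. Then $W$ maximizes $\delta_i$,
and every maximizer of $\delta_i$ maximizes $\delta$, so $W_i=W$. For the
other index $i'$ we have
$\delta_{i'}(W_{i'})\leq\delta(W_{i'})\leq\delta(W)$, and equality throughout
implies $W_{i'}\subseteq W$. The players therefore obtain $W$ by choosing a
set $W_i$ whose pair is lexicographically largest.

The cost is at most that of two recursive calls plus $O(2^t)$. The recursion
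has depth at most $t$, so the total is $O(4^t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For each of the $K$ lengths in turn, the players run $\Max(\emptyset,M)$ to
hold a maximizer $W$ of $\delta$. They count the jobs inside $W$ by
Lemma~\ref{lem:count} and announce $x(W\cap X)$ and $x(W\cap Y)$. The total
cost is $O(4^tK)$. The transcript determines all $K$ maximum deficiencies,
and hence whether $\alpha\cup\beta$ is feasible. Apply
Lemma~\ref{lem:terms}, and let the coordinates of $a$ and $b$ be the
functions $a_i$ and $b_i$ of those terms whose label indicates feasibility.
\end{proof}

\section{The algorithm}\label{sec:alg}

Suppress the nodes of degree two in the machine tree, subdivide one edge,
and take the new node as the root. Let $X_\nu$ be the set of machines below
a node $\nu$. A set $S$ of plans for $X_\nu$ is \emph{complete} if every
plan for $M\setminus X_\nu$ that extends to a feasible plan can be so
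extended by a member of $S$. We compute a complete set $S_\nu$ for every
node, treating children before their parents.
\begin{enumerate}
\item If $\nu$ is a leaf, let $S$ consist of all configurations for its
  machine.
\item If $\nu$ has children $\nu'$ and $\nu''$, let
  $S=\{\alpha'\cup\alpha'':\alpha'\in S_{\nu'},\ \alpha''\in S_{\nu''}\}$.
\item If $\nu$ is the root, let $S_\nu=S$. Otherwise, apply
  Lemma~\ref{lem:rank} to the cut $(X_\nu,M\setminus X_\nu)$ and compute
  $a(\alpha)$ for all $\alpha\in S$. By Gaussian elimination, choose
  $S_\nu\subseteq S$ whose vectors form a basis of the span of these
  vectors.
\end{enumerate}

The set in step 1 is complete. So is the set in step 2: in a feasible plan,
we can first replace the part on $X_{\nu'}$ by a member of $S_{\nu'}$, and
then the part on $X_{\nu''}$ by a member of $S_{\nu''}$. Step 3 preserves
completeness. Indeed, if $\alpha\in S$ and
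$\langle a(\alpha),b(\beta)\rangle=1$, write $a(\alpha)$ as a sum of basis
vectors. One of them has inner product $1$ with $b(\beta)$, so its plan
extends $\beta$ to a feasible plan.

If a feasible plan exists, the set at the root therefore contains one. We
find it, together with an assignment of jobs to slots, by running a
bipartite matching algorithm for each member. Each of the $O(m)$ nodes
handles at most $\max\{(N+1)^K,D^2\}$ plans, where $D$ is the largest
dimension used, so the running time is $N^{O(4^tK)}$. Together with
Section~\ref{sec:round}, this proves Theorem~\ref{thm:ptas}.\qed

\section{Finding a machine tree}

We now prove Corollary~\ref{cor:cases}. A cut with a single machine on one
side has straddle width at most $1$. The \emph{caterpillar} of a linear
order on $M$ is the machine tree obtained by attaching the machines to a
path in that order. Each of its cuts separates a proper prefix or a single
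machine from the rest.

\begin{lemma}\label{lem:base}
In each case of Corollary~\ref{cor:cases}, a machine tree of straddle width
at most $d$ for the sets $B_j$ can be found in polynomial time. In the first
case, the width is at most $1$.
\end{lemma}

\begin{proof}
For a tree hierarchy, build the machine tree recursively. At a machine $i$,
join the trees of its children one at a time, and then join a leaf for $i$.
Every cut has a side $X$ that is a single machine or a union of subtrees
with a common parent. In the latter case, all paths $B_j$ that meet $X$ have
the same part outside $X$, so the width is at most $1$.

For a cross-free family, replace each set containing the first machine by
its complement. The result is nested, and we refine its inclusion forest to
a binary tree with leaf set $M$. Every $B_j\neq M$ is then one side of a
cut. If it straddles another cut, it contains one side of that cut entirely,
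as does $M$. So no set can follow it in a straddling sequence.

Rankwidth at most $d$ means that there is a tree of maximum degree three,
whose leaves are the jobs and the machines, such that the adjacency matrix
between the two sides of every edge has rank at most $d$ over
$\mathbb{F}_2$. For fixed $d$, such a tree can be found in polynomial
time~\cite{HO}. Take its smallest subtree containing the machines. Consider
an edge of this subtree, with jobs $J_X$ and machines $X$ on one side and
$J_Y$ and $Y$ on the other. Its rank is the sum of the ranks of the
incidence matrices on $J_X\times Y$ and on $J_Y\times X$. In a straddling
sequence, the jobs from $J_X$, each with one of its new machines in $Y$,
give a triangular submatrix with unit diagonal. The same holds for $J_Y$ and
$X$. So the sequence has length at most $d$.

For intervals, take the caterpillar. All intervals that straddle a prefix
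cut contain the two machines next to the cut. Each member of a straddling
sequence thus extends beyond the previous one at both ends.
\end{proof}

\begin{lemma}\label{lem:sparse}
If a machine tree has straddle width at most $t$ for the sets $B_j$, and the
family of the $E_j$ is $d$-sparse, then its straddle width for the sets
$M_j=B_j\setminus E_j$ is bounded by a function of $t$ and $d$.
\end{lemma}

\begin{proof}
Let jobs $1,\dots,r$ form a straddling sequence for the sets $M_j$, where
job $i$ brings in the new machines $u_i\in X$ and $v_i\in Y$. Colour a pair
$h<i$ red if $u_i\in E_h$, otherwise blue if $v_i\in E_h$, and otherwise
green. For a green pair we have $u_i,v_i\notin B_h$. A green clique is thus
a straddling sequence for the $B_j$ and has size at most $t$.

In a red clique the sets $E_i$ are distinct, because
$u_i\in E_h\setminus E_i$ for $h<i$. If it had size $2d$, its first $d$ sets
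would share its last $d$ machines $u_i$, contrary to sparsity. The same
argument applies to blue cliques. Ramsey's theorem now bounds $r$.
\end{proof}

Corollary~\ref{cor:cases} follows from these two lemmas and
Theorem~\ref{thm:ptas}.\qed

\section{The lower bound}

The first half of Theorem~\ref{thm:dichotomy} follows from
Theorem~\ref{thm:ptas}. For the second half, let $\mu$ be a cut measure that
does not bound the straddle width. We first extract a regular pattern of
bounded $\mu$-width, and then build hard instances from copies of it. A
similar use of Ramsey's theorem to classify width measures of graphs appears
in Eiben et al.~\cite{Eiben}.

A \emph{cable} with $q$ wires consists of machines
$u_1,\dots,u_q,v_1,\dots,v_q$, sets $A_1,\dots,A_q$ of these machines, and a
linear order in which all $u_i$ precede all $v_i$. It is determined by $q$
and its \emph{type}, which consists of four binary choices:
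\begin{itemize}
\item the $u$-machines in $A_i$ are $\{u_i\}$ for all $i$, or
  $\{u_1,\dots,u_i\}$ for all $i$;
\item the $u$-machines are ordered by increasing or by decreasing index;
\item the same two choices for the $v$-machines.
\end{itemize}
The $\mu$-width of a cable is that of the caterpillar of its order.

\begin{lemma}\label{lem:cable}
There are a number $k_0$ and a type such that all cables of this type have
$\mu$-width at most $k_0$.
\end{lemma}

\begin{proof}
By assumption, for some $k_0$ there are machine trees of $\mu$-width at most
$k_0$ with arbitrarily long straddling sequences. Take such a sequence for a
cut $(X,Y)$, with sets $A_1,\dots,A_r$ and new machines $u_i\in X$ and
$v_i\in Y$. Remove the edge of the cut, and root each of the two parts at
its end of that edge.

Walk down from the root of the part containing $X$, always moving to a child
with the most $u_i$ below it. Whenever the other child also has some $u_i$
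below it, select one of those. The number of $u_i$ below us changes only
when we select, and then at least half of them remain. So at least $\log_2r$
machines are selected, and we discard all other indices. Order the selected
machines from the last selected to the first. Every prefix of this order is
the set of selected machines below some node.

Repeat this with the remaining $v_i$ in the other part, again discarding the
indices that are not selected. Order these machines from the first selected
to the last, and put them behind the $u_i$. At least $\log_2\log_2r$ indices
remain. Every proper prefix of the combined order, and every single machine,
is separated from the other remaining machines by an edge of the tree. This
stays true when more indices are discarded.

Colour each pair $h<i$ of remaining indices by four bits: whether
$u_h\in A_i$, whether $v_h\in A_i$, whether $u_h$ precedes $u_i$, and
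whether $v_h$ precedes $v_i$. For any $q$ and large enough $r$, Ramsey's
theorem gives $q$ indices all of whose pairs have the same colour. Delete
all other sets and machines. Since $u_i,v_i\notin A_h$ for $h<i$, what is
left is a cable, and by (C1) its $\mu$-width is at most $k_0$.

One of the sixteen types occurs for infinitely many $q$. By deleting wires,
we obtain the bound for all cables of that type.
\end{proof}

We reduce from an orientation problem. The gadgets in the next proof are the
usual ones for graph balancing, cf.\ Ebenlendr, Kr\v{c}\'al and
Sgall~\cite{EKS}, laid out in a grid.

\begin{lemma}\label{lem:grid}
Given a rectangular grid graph with an even number of rows, edge weights
$w_e\in\{0,1,2\}$ and vertex capacities $c_z\in\{0,1,2\}$, it is $\NP$-hard
to decide whether the edges can be oriented so that the weight entering each
vertex $z$ is at most $c_z$.
\end{lemma}

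\begin{proof}
Satisfiability is $\NP$-hard for formulas with a planar incidence graph in
which each clause has two or three literals and each variable occurs in
exactly three clauses, twice with one sign and once with the
other~\cite{DJPSY}. A planar graph of maximum degree three can be drawn in
polynomial time in a grid of polynomial size, with its edges as internally
disjoint paths~\cite{Valiant}. We refine and pad the grid so that each path
has at least two edges and the number of rows is even.

All edges on the paths get weight $1$, with one exception per variable: on
the path of the literal that occurs only once, the edge at the variable gets
weight $2$. A variable has capacity $2$, and a clause with $s$ literals has
capacity $s-1$. The capacity of an inner vertex of a path is the larger
weight of its two edges, so it can receive either but not both. All other
weights and capacities are $0$.

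Given a satisfying assignment, direct the paths of true literals towards
their variables and all other paths towards their clauses. This respects the
capacities. Conversely, in a valid orientation each clause has a path whose
first edge leaves it, and this whole path must then be directed towards its
variable. No variable can receive paths of both signs. So the literals of
these paths can all be made true, which satisfies the formula.
\end{proof}

\paragraph{The instance.}

Fix $k_0$ and the type from Lemma~\ref{lem:cable}, and take a grid as in
Lemma~\ref{lem:grid}. Its vertices are the machines, and we order them row
by row. If the type orders the $u_i$ and the $v_i$ in the same direction,
all rows are traversed from left to right. Otherwise the direction
alternates. In both cases, any two consecutive rows can be labelled as a
cable of our type, with the induced order, so that the vertical edges
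between them are the pairs $u_iv_i$.

The cable between rows $h$ and $h+1$ has \emph{base} $6$ if $h$ is odd and
base $3$ if $h$ is even. Every machine lies in exactly one cable of base $6$
and in at most one of base $3$. We create the following jobs, omitting those
of length zero.
\begin{itemize}
\item A vertical edge $e=u_iv_i$ in a cable of base $s$ gives two jobs with
  machine set $A_i$, of lengths $s$ and $s+w_e$. We call them jobs of base
  $s$.
\item A horizontal edge $e$ gives one job of length $w_e$, allowed on the
  two ends of $e$.
\item A machine $z$ gets one job allowed only on $z$. Its length is $11-c_z$
  minus the sum of the bases of the cables containing $z$.
\end{itemize}
Sending a bit by two jobs of almost equal length is an idea from the
reduction of Maack and Jansen~\cite{MJ}.

As the machine tree we use the caterpillar of our order. The sets that
straddle one of its cuts come from at most two cables and at most two
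horizontal edges. A horizontal edge is itself a cable with one wire. On the
machines of each of these at most four cables, the cut induces a cut of that
cable's own caterpillar. By (C2) and (C3), the $\mu$-width of our tree is
therefore at most $k=g(g(k_0))$.

\begin{lemma}
The instance has a schedule of makespan at most $11$ if and only if the grid
has a valid orientation.
\end{lemma}

\begin{proof}
Given an orientation, put the job of each horizontal edge on its head. For
each vertical edge, put the job of length $s+w_e$ on its head and the other
job on its tail. The load of $z$ is then $11-c_z$ plus the weight entering
$z$. So it suffices to show that every schedule of makespan at most $11$
arises from an orientation in this way.

In such a schedule, no machine has two jobs of base $6$. A cable has as many
jobs as machines, so every machine has exactly one job of base $6$. Since
$6+3+3>11$, no machine has two jobs of base $3$ either. Hence in every
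cable, each machine has exactly one of the cable's jobs. Now
$A_i\subseteq\{u_1,v_1,\dots,u_i,v_i\}$, so by induction on $i$ the two jobs
of the edge $u_iv_i$ are placed one on $u_i$ and one on $v_i$. The jobs of
the horizontal edges lie on their ends by definition.
\end{proof}

The type is fixed, so the reduction takes polynomial time. All lengths are
integers, so $\OPT>11$ implies $\OPT\geq12$. This completes the proof of
Theorem~\ref{thm:dichotomy}.\qed

\section{Conclusion}

Suppose that $\PP\neq\NP$ and that a machine tree is supplied with the
instance. Then a cut measure yields a PTAS at every fixed width exactly if
it bounds the straddle width. On the positive side this contains the
tree-hierarchical, bounded rankwidth and inclusion-free cases. On the
negative side, one of sixteen kinds of cable is always responsible.

Three questions remain. First, outside the cases of
Corollary~\ref{cor:cases} we need the tree as part of the input, and we do
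not know whether a tree of bounded straddle width can be found in polynomial
time whenever one exists. Second, the exponent of our running time grows like
$4^t$, and a polynomial in $t$ may suffice. Third,
Theorem~\ref{thm:dichotomy} classifies cut measures. It does not say that
every class of instances of unbounded straddle width is hard, and it would
be interesting to classify the classes defined by forbidden submatrices.

\end{document}
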